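# Factorization of Probability Densities with Arbitrary Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We give necessary and sufficient conditions for a density, with no restriction on its zeros, to be a product of measurable potentials, and for it to be a limit of such products. The variables may be continuous, their number may be unbounded, and one potential may be shared by several factors. On a finite state space the conditions reduce to the two factorization theorems of Geiger, Meek, and Sturmfels.

## 1 Introduction

Geiger, Meek, and Sturmfels (2002, 2006) proved that a distribution on a finite set factors according to a monomial model exactly when its support is *nice* and it satisfies the binomial equations of the model. The binomial equations alone describe the limits of distributions that factor. Here we remove the finiteness assumption from both theorems. Our models include log-linear and undirected graphical models on arbitrary standard Borel spaces, models with shared potentials, and finite point processes whose interactions depend on the whole configuration. We assume no positivity, continuity, or boundedness.

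Earlier work falls into two groups. The first keeps the state space finite. Rauh, Kahle, and Ay (2011) extended the limit theorem to real exponents, and Kahle and Sullivant (2024) showed that pairwise independence statements suffice on natural lattice supports. The second allows general spaces but restricts the zeros or the model. The Hammersley-Clifford Theorem needs a positive density (Lauritzen 1996). Its point process versions need a hereditary density (Ripley and Kelly 1977; Baddeley and Møller 1989). Closures of families with finitely many real parameters were studied by Barndorff-Nielsen (1978) and Csiszár and Matúš (2005). Closest to our problem is the work of Borwein and Lewis (1992) and Rüschendorf and Thomsen (1997) on decomposing a function into a sum of measurable functions of fewer variables, chiefly as $\theta_1(z_1)+\theta_2(z_2)$; see also Baradat and Léonard (2020).

The difficulty in the infinite case is measurability. Linear algebra produces potentials from the binomial equations, but these need not be measurable, and just outside our class of models there may be no measurable ones. We solve the equations first on a countable random sample. We then show that a solution always extends to further generic points.

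Section 2 defines the models. Section 3 proves the main result, Theorem 6, and Section 4 proves its counterpart for limits, Theorem 8. Section 5 specializes to graphical models and point processes. Section 6 shows where the theorems stop and states an open problem.

## 2 Technical Background

Let $\Omega$ be a standard Borel space with a probability measure $\mu$. Only the null sets of $\mu$ matter in our theorems, so a $\sigma$-finite reference measure can be replaced by an equivalent probability measure. We write $[n]=\{1,\dots,n\}$ and use the convention $0^0=1$.

A *monomial model* $A$ has a set $\mathcal Y$ of *parameters* and a Borel set $\mathcal X$ of *states*,

$$\mathcal Y=\bigsqcup_{i\in I}\{i\}\times\Omega^{k_i},\qquad \mathcal X\subseteq\bigsqcup_{j\in J}\{j\}\times\Omega^{n_j}.$$

Here $I$ and $J$ are countable, the *arities* $k_i,n_j\ge0$ need not be bounded, and each power of $\Omega$ carries the product measure. For each $j$ the model specifies a finite list of *slots* $s=(i,\sigma)$, where $\sigma:[k_i]\to[n_j]$ is injective. A slot assigns to the state $x=(j,\omega)$ the parameter $\pi_sx=(i,\omega\circ\sigma)$ and a real exponent $c_s(x)\ge0$, which is a Borel function of $x$.

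The *column* of $x$ is the finitely supported vector

$$a_x=\sum_s c_s(x)\,e_{\pi_sx},$$

where $e_y$ is the unit vector at $y\in\mathcal Y$. For $t:\mathcal Y\to[0,\infty)$ put

$$\phi_A(t)(x)=\prod_s t(\pi_sx)^{c_s(x)}=\prod_{y}t(y)^{a_x(y)}.\tag{1}$$

A Borel function $f:\mathcal X\to[0,\infty)$ *factors according to $A$* if $f=\phi_A(t)$ almost everywhere for some Borel $t$.

**Example 1** *Let all arities be zero, $I=[d]$, and $J=[m]$. Then $A$ is a non-negative $d\times m$ matrix. With integer entries this is the model of Geiger, Meek, and Sturmfels.*

**Example 2** *A log-linear model on $Z_1\times\dots\times Z_n$ with generators $C\subseteq[n]$ consists of the products $\prod_C\psi_C(z_C)$. Take $\Omega=Z_1\sqcup\dots\sqcup Z_n$ and $\mathcal X=Z_1\times\dots\times Z_n\subseteq\Omega^n$, with one index $i$ and one slot of exponent one for each generator.*

**Example 3** *Using the same $i$ in several slots ties potentials together. The homogeneous four-cycle is $t(\omega_1,\omega_2)\,t(\omega_2,\omega_3)\,t(\omega_3,\omega_4)\,t(\omega_4,\omega_1)$.*

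We say that $f$ *satisfies the binomials on* $S\subseteq\mathcal X$ if

$$\prod_x f(x)^{u(x)}=\prod_x f(x)^{v(x)}\tag{2}$$

for all finitely supported $u,v:S\to[0,\infty)$ with $\sum u(x)a_x=\sum v(x)a_x$.

A density is determined only up to null sets, so we impose (2) at random points. Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. Let $\mathcal X[\xi]$ be the countable set of states of the form $(j,\xi\circ\alpha)$ with $\alpha:[n_j]\to\mathbf N$ injective. We call $f$ *toric* if, almost surely, it satisfies the binomials on $\mathcal X[\xi]$. In Example 1 this says that $f$ lies in the non-negative toric variety.

The next lemma is the known finite limit theorem (Geiger, Meek, and Sturmfels 2006; Rauh, Kahle, and Ay 2011). We include its short proof.

**Lemma 1** *If $f$ satisfies the binomials on a finite set $S$, then $f|_S$ is a limit of vectors $(\exp\langle a_x,\theta\rangle)_{x\in S}$.*

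*Proof:* Let $F=\{x\in S:f(x)>0\}$. By (2), $\log f$ respects every linear relation among the columns $a_x$, $x\in F$. Hence $\log f(x)=\langle a_x,\theta\rangle$ on $F$ for some $\theta$.

No nontrivial non-negative combination of the columns indexed by $S\setminus F$ lies in the span of those indexed by $F$, since that would give an equation (2) with exactly one side zero. By Gordan's alternative there is $\gamma$ with $\langle a_x,\gamma\rangle=0$ on $F$ and $\langle a_x,\gamma\rangle>0$ on $S\setminus F$. Use $\theta-r\gamma$ and let $r\to\infty$. //

For rational exponents this proof uses only integer $u,v$. Since (2) passes to limits, integer $u,v$ then suffice in the definition of toric.

**A reduction.** In Proposition 5 and Theorem 8 we may assume that $\Omega=[0,1]$ with Lebesgue measure. To see this, let $\Omega_c$ be the complement of the countable set of atoms. Split each power of $\Omega$ according to which coordinates are atoms and which atoms they are. This gives countably many powers of $\Omega_c$, and slots act on them by coordinate projections. We thus get a description of the same model over $\Omega_c$, with larger sets $I$ and $J$.

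The set $\mathcal X[\xi]$ has the same law in both descriptions. Indeed, almost surely each atom occurs infinitely often in $\xi$, and the remaining terms form an independent sample from $\Omega_c$. If $\mu(\Omega_c)=0$, only the pieces of arity zero matter and $\Omega$ plays no role. Otherwise $\Omega_c$, with its normalized measure, is isomorphic to $[0,1]$ (Kechris 1995, Theorem 17.41).

We may also assume that $\mathcal X$ is the whole disjoint union, by setting $a_x=0$ and $f(x)=1$ at the missing states.

## 3 Densities that Factor

Let $F\subseteq\mathcal X$ be Borel. Given a parameter $y=(i,\omega')$, an index $j$, and a slot $s=(i,\sigma)$ of $j$, complete $y$ to a random point $x=(j,\omega)$ with $\omega\circ\sigma=\omega'$ by drawing the other coordinates independently from $\mu$. Let $U(F)$ be the set of $y$ such that, for some $j$ and $s$, the event "$x\in F$ and $c_s(x)>0$" has positive probability. By Fubini's theorem $U(F)$ is Borel, and

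$$\operatorname{supp}(a_x)\subseteq U(F)\quad\text{for almost every }x\in F.\tag{3}$$

We call $F$ *nice* if $\operatorname{supp}(a_x)\not\subseteq U(F)$ for almost every $x\in\mathcal X\setminus F$. In Example 1 we have $U(F)=\bigcup_{x\in F}\operatorname{supp}(a_x)$, so this is the original definition. The *support* of $f$ is the set $\{f>0\}$.

**Lemma 2** *If $f$ is Borel and $f=\phi_A(t)$ almost everywhere for some $t$, measurable or not, then $f$ is toric and its support $F$ is nice.*

*Proof:* Let $f=\phi_A(t)$ on a Borel set $\mathcal X_0$ of full measure. By (1), $f$ satisfies the binomials on $\mathcal X_0$. Almost surely $\mathcal X[\xi]\subseteq\mathcal X_0$, so $f$ is toric.

For $y$ outside a null set $\mathcal Y_0$, every random completion of $y$ avoids $\mathcal X\setminus\mathcal X_0$ almost surely. Hence $t>0$ on $U(F)\setminus\mathcal Y_0$. Almost every $x\notin F$ lies in $\mathcal X_0$ and has no $\pi_sx$ in $\mathcal Y_0$. For such $x$, some $y\in\operatorname{supp}(a_x)$ has $t(y)=0$, and this $y$ is not in $U(F)$. //

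For the converse we must solve $\langle a_x,\theta\rangle=\log f(x)$ measurably. Assume for now that $\Omega=[0,1]$. For $Q\subseteq\Omega$, let $\mathcal X(Q)$ and $\mathcal Y(Q)$ be the states and parameters whose coordinates are distinct points of $Q$. Define the algebraic spans

$$E(Q)=\operatorname{span}\{e_y:y\in\mathcal Y(Q)\},\qquad R(Q)=\operatorname{span}\{a_x:x\in\mathcal X(Q)\}\subseteq E(Q).$$

The following lemma is the key step. It says that equations involving all of $r$ sample points impose no new condition on the unknowns that omit one of those points.

**Lemma 3** *Almost surely, the set $Q=\{\xi_1,\xi_2,\dots\}$ satisfies, for every $r\ge0$,*

$$R(Q)\cap\sum_{l=1}^rE(Q\setminus\xi_l)=\sum_{l=1}^rR(Q\setminus\xi_l).\tag{4}$$

*Proof:* The $\xi_l$ are almost surely distinct, so we identify $\xi_l$ with its label $l$. For $M\subseteq\mathbf N$, the space $E(M)$ is then fixed, while $R(M)$ is a random subspace of it. The inclusion $\supseteq$ in (4) is clear. We prove $\subseteq$ by induction on $r$. For $r=0$ both sides are zero.

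Let $r\ge1$. Let $\Pi$ be the coordinate projection of $E(\mathbf N)$ onto the parameters that involve all the labels $1,\dots,r-1$. Its kernel is $\sum_{l<r}E(\mathbf N\setminus l)$. We claim that, almost surely,

$$\Pi R(\mathbf N)\cap E(\mathbf N\setminus r)=\Pi R(\mathbf N\setminus r).\tag{5}$$

Let $E_0$ be spanned by finitely many unit vectors of $E(\mathbf N\setminus r)$. Then

$$\dim\big(E_0\cap\Pi R(\mathbf N\setminus r)\big)\le\dim\big(E_0\cap\Pi R(\mathbf N)\big).\tag{6}$$

Both sides are bounded by $\dim E_0$. They are Borel functions of $\xi$, being limits of differences of ranks of finite matrices with Borel entries.

Choose a bijection $\tau:\mathbf N\to\mathbf N\setminus r$ that fixes $1,\dots,r-1$ and the finitely many labels occurring in $E_0$. Relabeling by $\tau$ is an isomorphism $E(\mathbf N)\to E(\mathbf N\setminus r)$ that commutes with $\Pi$ and fixes $E_0$. It carries the space $R(\mathbf N)$ computed from the sequence $\xi\circ\tau$ onto the space $R(\mathbf N\setminus r)$ computed from $\xi$.

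These two sequences have the same law. The two sides of (6) therefore have the same expectation, so they are equal almost surely, and the two nested subspaces coincide. There are countably many choices of $E_0$, and they exhaust $E(\mathbf N\setminus r)$. This proves (5).

Now let $b$ belong to the left side of (4). Then $\Pi b$ belongs to the left side of (5), so $\Pi b=\Pi b'$ for some $b'\in R(\mathbf N\setminus r)$. The difference $b-b'$ lies in $R(\mathbf N)\cap\ker\Pi$. By induction it lies in $\sum_{l<r}R(\mathbf N\setminus l)$. //

For constant coefficients, an identity of the form (4) appears in the theory of FI-modules (Church and Ellenberg 2017). Comparing nested objects that have the same law, and setting aside an infinite sample as we do below, are devices from the theory of exchangeable arrays (Aldous 1981).

**Lemma 4** *Consider countably many equations $\langle b_l,\theta\rangle=\gamma_l$ in countably many real unknowns. Suppose that each $b_l$ is supported in a fixed finite set, and that $b_l$ and $\gamma_l$ are Borel functions of a variable $\omega$. Then there is a vector $\theta(\omega)$ with Borel coordinates that solves the system whenever it is solvable.*

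*Proof:* Run through $b_1,b_2,\dots$ and after them the unit vectors, keeping each vector that is not in the span of its predecessors. The kept vectors form a basis of the finitely supported vectors. Let $\theta$ be the linear functional equal to $\gamma_l$ on each kept $b_l$ and to zero on each kept unit vector. Any solution agrees with $\theta$ on the kept $b_l$, hence on all $b_l$. So $\theta$ is a solution if one exists.

Whether a vector is kept is decided by countably many rank conditions. The set of $\omega$ for which a given finite list is kept and spans a given unit vector is therefore Borel. On that set the corresponding coordinate of $\theta$ is Borel by Cramer's rule. Countably many such sets cover all $\omega$. //

**Proposition 5** *Let $A$ be any monomial model and let $g:\mathcal X\to\mathbf R$ be Borel. Suppose that, almost surely, every finite real relation $\sum w(x)a_x=0$ on $\mathcal X[\xi]$ satisfies $\sum w(x)g(x)=0$. Then there is a Borel $\theta:\mathcal Y\to\mathbf R$ with $\langle a_x,\theta\rangle=g(x)$ almost everywhere.*

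*Proof:* Apply the reduction of Section 2, with $g=0$ at the added states. Given a countable set $D\subseteq\Omega$, call a finite set $B\subseteq\Omega\setminus D$ *regular* if $Q=D\cup B$ has these two properties:

(i) the assignment $a_x\mapsto g(x)$, $x\in\mathcal X(Q)$, defines a linear functional $g_Q$ on $R(Q)$;

(ii) $R(Q)\cap\sum_{\omega\in B}E(Q\setminus\omega)=\sum_{\omega\in B}R(Q\setminus\omega)$.

Call $B$ *good* if all its subsets are regular.

Let $D$ be the set of terms of an infinite independent sample. Placing $r$ further independent points in front of it gives another such sample. By the hypothesis, Lemma 3, and Fubini's theorem, we can therefore fix $D$ so that, for every $r\ge0$, almost every $r$-tuple forms a regular set. Almost every $r$-tuple then forms a good set.

Set $\theta(y)=0$ if $y$ has a repeated coordinate. For a state or parameter with distinct coordinates, let $B(\cdot)$ be the set of its coordinates outside $D$. We define $\theta(y)$ by recursion on $r=|B(y)|$.

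For $B=\{\omega_1<\dots<\omega_r\}\subseteq\Omega\setminus D$, consider the system

$$\langle a_x,\theta\rangle=g(x)\quad\text{for all }x\text{ with }B(x)=B.\tag{7}$$

Its unknowns are the $\theta(y)$ with $B(y)=B$. Every other parameter occurring in it has $B(y)\subsetneq B$, so its value is already defined.

Index the equations and unknowns by recording $j$ or $i$ and, for each coordinate, which point of $D$ or which $\omega_l$ it is. These index sets are countable and depend only on $r$. The coefficients and constant terms are Borel in $(\omega_1,\dots,\omega_r)$. Give the unknowns the values supplied by Lemma 4. Each parameter with distinct coordinates is an unknown of exactly one system, so $\theta$ is well defined. It is Borel on each of the countably many pieces determined by the indexing, and hence is Borel.

We show by induction on $|B|$ that (7) holds for every good $B$. Put $Q=D\cup B$. The values of $\theta$ from earlier stages define a linear functional on

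$$E'=\sum_{\omega\in B}E(Q\setminus\omega).$$

Proper subsets of $B$ are good, so by induction this functional agrees with $g_Q$ on each $R(Q\setminus\omega)$. By (ii) the two functionals agree on all of $E'\cap R(Q)$. They therefore have a common linear extension to $E(Q)$, and its values solve (7). For $B=\emptyset$ the same argument applies with $E'=0$. Since (7) is solvable, the values supplied by Lemma 4 solve it.

Almost every state $x$ has distinct coordinates and a good set $B(x)$. Thus $\langle a_x,\theta\rangle=g(x)$ almost everywhere. //

We can now prove the main result.

**Theorem 6** *Let $A$ be a monomial model and let $f:\mathcal X\to[0,\infty)$ be Borel. Then $f$ factors according to $A$ if and only if $f$ is toric and its support is nice.*

*Proof:* Necessity is Lemma 2. For sufficiency, let $F$ be the support of $f$. Consider the model with state space $F$ and the function $g=\log f$. Given a relation $\sum w(x)a_x=0$ on $F\cap\mathcal X[\xi]$, apply (2) to the positive and negative parts of $w$ and take logarithms. This verifies the hypothesis of Proposition 5. So there is a Borel $\theta$ with $f(x)=\exp\langle a_x,\theta\rangle$ for almost every $x\in F$.

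Put $t=e^\theta$ on $U(F)$ and $t=0$ elsewhere. By (3), $\phi_A(t)=f$ almost everywhere on $F$. Since $F$ is nice, $\phi_A(t)=0$ almost everywhere outside $F$. //

For Example 1 this is Theorem 3 of Geiger, Meek, and Sturmfels (2002). Together with Lemma 2, it also shows that measurability of potentials is automatic: a Borel function that equals $\phi_A(t)$ almost everywhere for some $t$ does so for a Borel $t$.

## 4 Limits of Densities that Factor

To treat limits we must turn approximate solutions on finite samples into approximate measurable solutions. We use a subsampling argument of the kind developed for dense constraint problems (Goldreich, Goldwasser, and Ron 1998; Alon et al. 2003; Karpinski and Markó 2015). Our unknowns are real and unbounded, so we prove the version we need.

Let $Z=Z_1\times\dots\times Z_n$ be a product of standard Borel probability spaces, and let $C_1,\dots,C_d\subseteq[n]$. A *loss* is a Borel function $L:Z\times\mathbf R^d\to[0,1]$ that is continuous in its second argument. It has *modulus* $k(\cdot)$ if, for every $z$ and every $\delta>0$, there are at most $k(\delta)$ affine functions on $\mathbf R^d$ such that $L(z,\cdot)$ varies by at most $\delta$ on each set where their signs, in $\{-,0,+\}$, are constant. Put

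$$\operatorname{val}(L)=\inf\int L\big(z,\theta_1(z_{C_1}),\dots,\theta_d(z_{C_d})\big)\,dz,$$

where the infimum is over Borel functions $\theta_i$. By dominated convergence it may be restricted to a fixed countable family of rational-valued functions that is dense in measure.

Now draw $N$ independent points in each $Z_v$, forming a grid $(\zeta_\alpha)_{\alpha\in[N]^n}$. Put

$$\operatorname{val}_N(L)=\mathbf E\,\inf\;N^{-n}\sum_\alpha L\big(\zeta_\alpha,\theta_1(\alpha_{C_1}),\dots,\theta_d(\alpha_{C_d})\big),$$

where the infimum is over real arrays $\theta_i$. The same definition applies to grids with unequal sides. Restricting functions to the grid shows that $\operatorname{val}_N\le\operatorname{val}$. Restricting arrays to a uniformly random subgrid shows that lengthening a side cannot decrease the expected value.

**Lemma 7** *Given $n$, $d$, $k(\cdot)$, and $\varepsilon>0$, there is $N_0$ such that every loss with at most $d$ unknowns and modulus $k(\cdot)$ satisfies $\operatorname{val}(L)\le\operatorname{val}_N(L)+\varepsilon$ for all $N\ge N_0$.*

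*Proof:* We use induction on $n$. For $n=0$ the two values coincide.

Write $z=(z',w)$ with $w\in Z_n$. Let $\eta$ denote the unknowns with $n\notin C_i$, and $\kappa$ the others. Fixing $w$ and rational-valued functions $\eta$ gives a loss in $n-1$ variables, with unknowns $\kappa$ and modulus $k(\cdot)$. Denote its values by $V(\eta,w)$ and $V_m(\eta,w)$. By induction, choose $m$ such that always $V\le V_m+\varepsilon/3$. Selecting for each $w$ the first nearly optimal $\kappa$ from the countable family gives

$$\operatorname{val}(L)\le\int V(\eta,w)\,dw\le\int V_m(\eta,w)\,dw+\varepsilon/3.\tag{8}$$

Let $\zeta$ be a grid of side $m$ in the first $n-1$ variables. The values of $\eta$ on it form a vector $\eta[\zeta]\in\mathbf Q^p$, where $p\le dm^{n-1}$. For $h\in\mathbf Q^p$, let $G(\zeta,w,h)$ be the infimum over arrays $\kappa$ of the grid average of $L$, with $h$ in place of $\eta$. Then

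$$V_m(\eta,w)=\mathbf E_\zeta\, G(\zeta,w,\eta[\zeta]).$$

Put $\delta=\varepsilon/12$. For fixed $\zeta$ and $w$, the signs of $k(\delta)m^{n-1}$ affine functions of $(h,\kappa)$ determine the grid average to within $\delta$. By Fourier-Motzkin elimination, the set of sign vectors attained as $\kappa$ varies is determined by the signs of at most $M$ affine functions of $h$, where $M$ depends only on $n,d,m,k(\delta)$. These $M$ signs determine $G(\zeta,w,h)$ to within $\delta$.

Any $H$ affine functions on $\mathbf R^p$ have at most $(2H+1)^p$ sign vectors. So for fixed $\zeta,w_1,\dots,w_q$, each vector $(G(\zeta,w_r,h))_{r\le q}$ lies within $\delta$, in every coordinate, of one of at most $(2qM+1)^p$ points of $[0,1]^q$. Let the $w_r$ be independent random points of $Z_n$, and put

$$\Delta=\sup_{h\in\mathbf Q^p}\Big(\int G(\zeta,w,h)\,dw-\frac1q\sum_{r=1}^qG(\zeta,w_r,h)\Big).$$

We use two standard inequalities involving independent uniform signs $\epsilon_r$ (Boucheron, Bousquet, and Lugosi 2005, Section 3). Symmetrization gives $\mathbf E\Delta\le2\,\mathbf E\sup_hq^{-1}\sum_r\epsilon_rG(\zeta,w_r,h)$. For a finite set $T\subseteq[0,1]^q$ one has $\mathbf E\max_{b\in T}q^{-1}\sum_r\epsilon_rb_r\le\sqrt{2\log|T|/q}$. Hence

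$$\mathbf E\Delta\le2\delta+2\sqrt{2p\log(2qM+1)/q}\le\varepsilon/3$$

for some $q$ depending only on the given data.

From (8) and $V_m\le V$ we obtain, for all $\eta$ and all $w_1,\dots,w_q$,

$$\operatorname{val}(L)\le\frac1q\sum_rV(\eta,w_r)+\mathbf E_\zeta\Delta+\varepsilon/3.\tag{9}$$

The infimum over $\eta$ of the first term on the right is $\operatorname{val}(L')$, where

$$L'(z',\eta,\kappa_1,\dots,\kappa_q)=\frac1q\sum_rL\big((z',w_r),\eta,\kappa_r\big).$$

This loss has $n-1$ variables, at most $qd$ unknowns, and modulus $qk(\cdot)$. By induction, $\operatorname{val}(L')\le\operatorname{val}_N(L')+\varepsilon/3$ for all large $N$, uniformly in the $w_r$.

The average of $\operatorname{val}_N(L')$ over the $w_r$ is the expected value of $L$ on an $N\times\dots\times N\times q$ grid. For $N\ge q$ this is at most $\operatorname{val}_N(L)$. Taking the infimum over $\eta$ in (9) and then averaging over the $w_r$ completes the proof. //

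**Theorem 8** *For a monomial model $A$ and a Borel function $f:\mathcal X\to[0,\infty)$, the following are equivalent:*

*(a) $f$ is the almost everywhere limit of a sequence of functions that factor according to $A$;*

*(b) $f$ satisfies the binomials on a set of full measure;*

*(c) $f$ is toric.*

*Proof:* Under (a), there is a set of full measure on which every term of the sequence has the form (1) and the sequence converges to $f$. Since (2) passes to limits, (b) follows. Almost surely $\mathcal X[\xi]$ lies in any given set of full measure, so (b) implies (c).

Assume (c) and apply the reduction of Section 2. Put

$$\ell(x,\theta)=\min\{1,\,|f(x)-\exp\langle a_x,\theta\rangle|\}.$$

It suffices to show, for each finite $J_0\subseteq J$, that $\sum_{j\in J_0}\int\ell((j,\omega),\theta)\,d\omega$ can be made arbitrarily small by a Borel $\theta$. Letting $J_0$ increase to $J$ with summable errors then gives convergence almost everywhere.

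Fix $J_0$ and $\varepsilon>0$. Cut $[0,1]$ into equal intervals $Z_1,\dots,Z_n$. Take $n$ so large that, for each $j\in J_0$, $n_j$ random points fall in distinct intervals with probability greater than $1-\varepsilon$.

For each $i$ occurring in a slot of $J_0$ and each injection $\beta:[k_i]\to[n]$, introduce an unknown function $\theta_{i,\beta}$ of the variables in the image of $\beta$. It stands for $\theta(i,z\circ\beta)$. These unknowns prescribe $\theta$ on disjoint boxes of $\mathcal Y$, so any choice of them comes from a single Borel $\theta$.

Let $L(z,\theta)$ be the average of $\ell((j,z\circ\alpha),\theta)$, taken first over injections $\alpha:[n_j]\to[n]$ and then over $j\in J_0$. This loss has a modulus. Indeed, $\ell(x,\theta)$ is determined to within $\delta$ by comparing $\langle a_x,\theta\rangle$ with the logarithms of the positive numbers among $f(x)+r\delta$, for integers $|r|\le\lceil1/\delta\rceil$.

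The $nN$ points defining a random grid have a joint law that is absolutely continuous with respect to $\mu^{nN}$. Almost surely, then, $f$ satisfies the binomials on the finitely many states that enter the grid average. Lemma 1 gives $\operatorname{val}_N(L)=0$ for every $N$, and Lemma 7 gives $\operatorname{val}(L)=0$.

Choose $\theta$ with $\int L<\varepsilon$. For each $j\in J_0$, the states with two coordinates in one interval contribute at most $\varepsilon$. The required sum is therefore at most $2\varepsilon|J_0|$. //

For Example 1 this is Theorem 4 of Geiger, Meek, and Sturmfels (2002). As in the finite case, a limit of functions that factor fails to factor only when its support is not nice.

## 5 The Hammersley-Clifford and Ripley-Kelly Theorems

Consider the log-linear model of Example 2, with a $\sigma$-finite measure $\lambda_v$ on each $Z_v$. Assume that every variable belongs to some generator. Let $I_N$ be the toric ideal of the finite model with the same generators and $N$ states per variable. The ideals $I_N$ describe the continuous model completely.

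**Corollary 9** *Let $f$ be a probability density with respect to $\lambda_1\otimes\dots\otimes\lambda_n$, with marginal densities $f_C$.*

*(a) $f$ is a total variation limit of densities that factor if and only if, for every $N$ and almost every choice of points $z_{v,1},\dots,z_{v,N}\in Z_v$, a basis of $I_N$ vanishes at the table $\big(f(z_{1,\alpha_1},\dots,z_{n,\alpha_n})\big)_{\alpha\in[N]^n}$.*

*(b) $f$ factors if and only if, in addition, $f(z)>0$ for almost every $z$ such that $f_C(z_C)>0$ for all generators $C$.*

*Proof:* The condition in (a) says that $f$ is toric, because any finitely many sampled states lie in one such table. The extra condition in (b) says that the support is nice. Thus (b) is Theorem 6. A sequence converging in total variation has a subsequence whose densities converge almost everywhere, so necessity in (a) follows from Theorem 8.

For sufficiency, fix $\varepsilon>0$. Choose finitely many disjoint cells of finite positive measure in each $Z_v$, and a function $f_0$ with $\|f-f_0\|_1<\varepsilon$ that is constant on each product of cells and zero elsewhere. Draw one point in each cell, independently, from the normalized measure. Let $f_1$ be constant on each product of cells, equal there to $f$ at the chosen points, and zero elsewhere. Then

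$$\mathbf E\|f_1-f_0\|_1\le\|f-f_0\|_1<\varepsilon,$$

and the table of values of $f_1$ almost surely satisfies the binomials. Fix an outcome for which it does and $\|f_1-f\|_1<2\varepsilon$.

By Lemma 1 this table is a limit of tables that factor. Extending their potentials by zero outside the cells gives step functions that factor and converge to $f_1$ in $L^1$. Normalize them and let $\varepsilon\to0$. //

Lauritzen (2024) showed that conditional independence is preserved under total variation limits. Part (a) gives the complete list of constraints on such limits of a graphical model. Part (b) contains the Hammersley-Clifford Theorem for positive measurable densities. In that case the sampled tables are positive and inherit the pairwise independence statements, so they factor by the finite theorem.

We turn to point processes, whose possible connection with their results was left open by Geiger, Meek, and Sturmfels (2002). Let $\mu$ have no atoms. Suppose that each finite configuration $x\subseteq\Omega$ is assigned, in a Borel way, a family $\mathcal K(x)$ of interacting subsets of $x$. The cliques of a fixed neighbor relation give the setting of Ripley and Kelly (1977). The cliques of the Delaunay graph of $x$ give an example in which the relation depends on the configuration (Baddeley and Møller 1989).

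Take $I=J=\{0,1,2,\dots\}$, $k_i=i$, and $n_j=j$, with a slot for every injection. Give a slot of arity $k$ the exponent $1/k!$ if it enumerates a member of $\mathcal K(x)$, and zero otherwise.

**Corollary 10** *A density $f$ with respect to the Poisson process of intensity $\mu$ has the form $\prod_{K\in\mathcal K(x)}\psi(K)$ almost everywhere, with $\psi\ge0$ Borel, if and only if its support is nice and the following holds almost surely. For any two finite lists $(x_l)$ and $(x'_l)$ of finite subsets of $\{\xi_1,\xi_2,\dots\}$ such that the families $\mathcal K(x_l)$ and $\mathcal K(x'_l)$ have the same union as multisets,*

$$\prod_lf(x_l)=\prod_lf(x'_l).$$

*Proof:* Given $t$, let $\psi(K)$ be the geometric mean of $t$ over the orderings of $K$. Given $\psi$, let $t=\psi$ on every ordering. So the stated products are exactly the functions (1). The exponents are rational, and the displayed equations are the binomials (2) with integer $u,v$. Apply Theorem 6. //

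No heredity of $f$ and no consistency condition on $\mathcal K$ is needed. The classical theorems keep the advantage of a short explicit list of equations.

## 6 An open problem

Our proofs use the fact that slots are coordinate projections of a product measure. Theorem 6 becomes false for general measure-preserving maps, as a classical obstruction from ergodic theory shows.

**Example 4** *Let $\gamma$ be irrational. Take two copies of the circle $\mathbf R/\mathbf Z$ as states, with monomials $t_1(\omega)t_2(\omega)$ and $t_1(\omega)t_2(\omega+\gamma)$. Let $f=1/3$ on the first copy and $f=2/3$ on the second. The support is everything. The columns are the edges of a forest, so they are linearly independent and all binomials hold trivially. A factorization would give $\log t_2(\omega+\gamma)=\log t_2(\omega)+\log2$ almost everywhere. For Borel $t_2$, the law of $\log t_2$ would be a probability measure on $\mathbf R$ invariant under a nonzero translation, which is impossible.*

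This is the independence model for a singular reference measure carried by two circles in the torus. The next example shows that the mode of convergence in Theorem 8 cannot be strengthened to total variation for all models.

**Example 5** *On the states $0,1,2,\dots$ take the monomial $t_1t_2$ at $0$ and $t_1t_2^2$ elsewhere. The point mass at $0$ is a pointwise limit of functions that factor. No probability vector factors, since summability forces $t_1t_2^2=0$.*

**Open problem:** Given the generators of a log-linear model, characterize the reference measures, possibly singular, for which every function that has nice support and satisfies the binomials on a set of full measure has Borel potentials.

**Remark.** We do not claim as new the case of two factors that each depend on one variable, which belongs to the work of Borwein and Lewis and of Rüschendorf and Thomsen. Those papers also contain multivariate results on sums of measurable functions, which we have not compared with ours statement by statement. We know of no earlier binomial criterion on continuous spaces that covers arbitrary supports with overlapping generators, shared potentials, or unboundedly many variables.
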